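\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\HS}{\mathcal{HS}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\Dg}{\operatorname{diag}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Low-rank Approximation of Linear Maps: a Complexity Dichotomy for Monotone Spectral Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of minimizing $\sum_i f(\sigma_i(Y-MX)^2)$ over maps $M$ of rank at most $k$, for every nondecreasing left-continuous $f$ with $f(0)=f(0^+)=0$. The problem has an explicit solution if $1/f'$ is a polynomial of degree at most two, or if $f$ is a step function with at most two steps. For every other $f$, it is NP-hard to approximate within some constant factor. No smoothness, convexity or computability of $f$ is assumed. For fixed rank the frontier moves: the Schatten $p$-norm problem is polynomial when $p$ is an even integer, and NP-hard already at rank one for every other rational $p$.
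\end{abstract}

\section{Introduction}
Consider separable Hilbert spaces $\mathcal U$ and $\mathcal V$ and bounded operators $X,Y$ from $\mathcal U$ to $\mathcal V$. Write $\mathcal B_k$ for the bounded operators on $\mathcal V$ of rank at most $k$. Motivated by dynamic mode decomposition (DMD), H\'eas and Herzet \cite{HH} asked about the tractability of
\begin{align}\label{eq:prob0}
\inf_{M\in\mathcal B_k}\|Y-MX\|
\end{align}
for a given norm on operators, and gave a closed form for the Hilbert-Schmidt norm. When $X=I$, a truncated singular value decomposition (SVD) makes all the singular values of the residual minimal at once \cite{Mirsky}, so the error measure does not matter. Our subject is how tractability depends on the error measure when $X$ is arbitrary.

A few measures are known to be tractable. The Frobenius norm is treated in \cite{Sondermann,FT,HH2}, and the attainment of the infimum in infinite dimension in \cite{CL}. The determinant criterion goes back to Anderson \cite{Anderson}. The spectral norm was solved by Sou and Rantzer \cite{SR}, with faster algorithms in \cite{KW}. The question of other unitarily invariant norms is raised in \cite{YS}. Wang, Li and Lim \cite{WLL} recently showed that the minimizer depends on the norm, and proposed an iterative method. On the negative side, two related quadratic problems with orthogonality constraints have just been proved NP-hard \cite{Shu,CX}.

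Here we settle the question for all measures of the form $\sum_i f(\sigma_i^2)$, where $f$ is monotone and may be discontinuous or take the value $+\infty$. Two finite-dimensional families are solved explicitly (Theorems \ref{th:1} and \ref{th:2}). The main result, Theorem \ref{th:3}, is that every other $f$ is NP-hard to approximate. The two families appear in its proof as the only cases in which the reductions degenerate. Theorem \ref{th:4} gives a second classification, for Schatten norms at fixed rank.

\section{Problem Statement and Solution}
We fix the notations and the problem, and then state the tractable and the hard cases.

\subsection{Notations}
The singular values of a compact operator $E$ are $\sigma_1^E\ge\sigma_2^E\ge\cdots$, with right singular vectors $\psi_i^E$. From now on $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_p$ are the spectral, Hilbert-Schmidt and Schatten norms. For self-adjoint $H$, $H_+$ is the positive part and $n_-(H)$ the number of negative eigenvalues. The orthogonal projector onto a subspace $\mathcal K$ is $P_{\mathcal K}$, and $X^\dagger$ is the pseudo-inverse of $X$. We assume that $Y$ is Hilbert-Schmidt and set
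$$\mathcal W=(\ker X)^\perp,\qquad Z=Y|_{\mathcal W},\qquad D=Y(I-P_{\mathcal W})Y^*.$$

\subsection{Optimization Problem}
A \textit{loss} is a nondecreasing left-continuous function $f:[0,\infty)\to[0,\infty]$ with $f(0)=f(0^+)=0$. Let $r_f=\sup\{x:f(x)<\infty\}$. We study
\begin{align}\label{eq:prob1}
\inf_{M\in\mathcal B_k}L_f(Y-MX),\qquad L_f(E)=\sum_i f\big((\sigma_i^E)^2\big).
\end{align}

Let $a,b$ be real with $a\ge b$, or complex conjugate. Put
$$q(t)=(1-at)(1-bt),\qquad f_{a,b}(x)=\int_0^x\frac{dt}{q(t)},$$
with $f_{a,b}(x)=\infty$ for $x\ge1/a$ when $a$ is real and positive. A loss is of \textit{type I} if it is a positive multiple of some $f_{a,b}$. It is of \textit{type II} if
$$f(x)=w_0\mathbf 1_{x>t_0}+w_1\mathbf 1_{x>t_1},\qquad 0<t_0<t_1,\quad w_0,w_1\in[0,\infty],$$
with the convention $\infty\cdot0=0$.

\subsection{Closed-Form Solutions}
For type I, every $M$ has infinite loss if $\|D\|\ge r_f$. Otherwise one SVD solves the problem.

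\begin{theorem}\label{th:1}
Let $f=f_{a,b}$ and $\|D\|<r_f$. Put $c=-b$ if $b<0<a$ and $c=0$ otherwise, and define
$$S=I+Z^*(cI+abD)\,q(D)^{-1}Z,\qquad \hat Z=q(D)^{-1/2}ZS^{-1/2}.$$
The value of problem \eqref{eq:prob1} is
$$\Tr f(D)+\sum_{i>k}f_{a+c,b+c}\big((\sigma_i^{\hat Z})^2\big).$$
If $X$ has closed range, it is attained at $M_k^\star=YP_kX^\dagger$, where $P_k$ is the orthogonal projector onto the span of the $S^{1/2}\psi_i^{\hat Z}$ with $i\le k$ and $\sigma_i^{\hat Z}>0$.
\end{theorem}

For type II, the solution is read from one symmetric pencil.

\begin{theorem}\label{th:2}
Let $f$ be of type II, let $X,Y$ be real matrices, and let $k\le\dim\mathcal W$. Suppose that $t_0,t_1$ are not eigenvalues of $D$. Put $R_j=I-Z^*(t_jI-D)^{-1}Z$ for $j=0,1$, and
$$R_\theta=(1-\theta)R_0+\theta R_1,\qquad \nu_\theta=n_-(R_\theta),\qquad \nu=\max_{0\le\theta\le1}\nu_\theta .$$
The value of problem \eqref{eq:prob1} is $\Tr f(D)+\min(w_0i_0+w_1i_1)$, the minimum being over nonnegative integers with
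\begin{align}\label{eq:pairs}
i_0\ge\nu_0-k,\qquad i_1\ge\nu_1-k,\qquad i_0+i_1\ge\nu-k.
\end{align}
If some $t_j$ is an eigenvalue of $D$, the value is obtained by increasing $t_0,t_1$ by any sufficiently small amount.
\end{theorem}

The proof builds a minimizer from the eigenvectors of the pencil, with a passage to the limit in degenerate cases.

\subsection{Hardness of All Other Losses}
Our main result is that the list above is complete.

\begin{theorem}\label{th:3}
Let $f$ be a loss of neither type I nor type II. There are rational constants $0<\alpha<\beta$ and $\delta>0$ such that, given rational $n\times n$ matrices $X,Y$ and an integer $k$, it is NP-hard to distinguish between
$$\min_{M\in\mathcal B_k}L_f(Y-MX)\le\alpha n\qquad\text{and}\qquad\min_{M\in\mathcal B_k}L_f\Big(\frac{Y-MX}{1+\delta}\Big)\ge\beta n.$$
This holds even if $X$ is a coordinate projector and $\|Y\|,\|Y^{-1}\|$ are bounded by a constant. In particular, problem \eqref{eq:prob1} has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
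\end{theorem}

In these instances $k$ is proportional to $n$. For bounded rank and exact optimization, the frontier is different.

\begin{theorem}\label{th:4}
Fix a rational $p>0$. Consider the problem of deciding, for rational $X,Y,\tau$, whether $\min_{M\in\mathcal B_k}\|Y-MX\|_p^p\le\tau$. If $p$ is an even integer, it is solvable in polynomial time for every fixed $k$. Otherwise it is NP-hard for $k=1$.
\end{theorem}

\section{Particularizations}

\subsection{Robust Losses}
Theorem \ref{th:1} with $a=b=0$ gives the solution of \cite{HH}. With $ab=0$ it covers the Cauchy loss $\log(1+\sigma^2)$ and the entropy $-\log(1-\sigma^2)$. There $S=I$, and the weighting is essentially that of \cite{Anderson,SR}. The right-hand weight $S$ appears for the Geman-McClure loss $\sigma^2/(1+\sigma^2)$, where $a=b=-1$, and for $\arctan\sigma^2$, where $a=-b=\mathrm i$. The Huber, Tukey, Welsch and truncated quadratic losses are hard by Theorem \ref{th:3}, as is $\sigma^p$ for $0<p<\infty$, $p\neq2$.

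\subsection{Orlicz Norms}
Suppose that $f\not\equiv0$ and that $\sigma\mapsto f(\sigma^2)$ is convex. Then $\inf\{\gamma>0:L_f(E/\gamma)\le\ell\}$ is a unitarily invariant norm. Take the level $\ell>0$ as part of the input. Theorem \ref{th:3}, with $\ell=\alpha n$, makes \eqref{eq:prob0} hard to approximate unless $f$ is of type I or II. In those cases, bisection on $\gamma$ solves it.

The only convex loss of type II gives the spectral norm. For type I, convexity means $1+(a+b)x-3abx^2\ge0$ on $[0,r_f)$. Up to scaling, this leaves the Hilbert-Schmidt norm and the family
$$a=1,\qquad -7-4\sqrt3\le b\le1.$$
As $\ell$ goes from $0$ to $\infty$, each of these norms interpolates, after normalization, between the Hilbert-Schmidt and spectral norms. The more obvious interpolation $\max(\|E\|_{\HS}/\sqrt\ell,\|E\|)$ is hard: its loss is $x$ on $[0,1]$ and $\infty$ beyond.

\subsection{Ky Fan Norms}
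Take $f(x)=(\sqrt x-1)_+$ in Theorem \ref{th:3}, and replace $(X,Y)$ by $(X\oplus0,Y\oplus I_n)$. By Lemma \ref{lem:sub} below, the least possible sum of the $n$ largest residual singular values is $n$ plus the value of \eqref{eq:prob1}. So \eqref{eq:prob0} is hard to approximate in Ky Fan norms whose order is part of the input.

\subsection{Kernel-Based and Continuous DMD}
With $m=\dim\mathcal U$ snapshots, an optimal projector $P_k$ can be computed after replacing $Y$ by $(Y^*Y)^{1/2}$, again by Lemma \ref{lem:sub}. Every loss of type I is thus minimized from the Gram matrices $X^*X$ and $Y^*Y$ by a fixed number of $m\times m$ factorizations, whatever $\dim\mathcal V$ is. In continuous DMD, $\dim\mathcal V<\infty$, so $X$ has closed range and Theorem \ref{th:1} gives a minimizer.

\section{Proof of Theorems \ref{th:1} and \ref{th:2}}
All our proofs start from a standard reduction to subspaces.

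\begin{lemma}\label{lem:sub}
For every $M\in\mathcal B_k$ there is $\mathcal K\subset\mathcal W$ of dimension $\min(k,\dim\mathcal W)$ such that $\sigma_i^{Y-MX}\ge\sigma_i^{Y(I-P_{\mathcal K})}$ for all $i$. Conversely, if $\mathcal K\subset\ran X^*$ and $\dim\mathcal K\le k$, then $YP_{\mathcal K}=MX$ for some $M\in\mathcal B_k$. One can take $M=YP_{\mathcal K}X^\dagger$ if $X$ has closed range.
\end{lemma}

\begin{proof}
Choose $\mathcal K\supset\ran(MX)^*$. Then $(Y-MX)(I-P_{\mathcal K})=Y(I-P_{\mathcal K})$. Conversely, if $(X^*v_i)_i$ is an orthonormal basis of $\mathcal K$, take $M=\sum_iYX^*v_i\langle v_i,\cdot\rangle$. The last claim follows from $X^\dagger X=P_{\mathcal W}$.
\end{proof}

In this section, $E=Y(I-P_{\mathcal K})$ and $J$ is the inclusion of $\mathcal N=\mathcal W\ominus\mathcal K$ in $\mathcal W$. Thus $EE^*=D+ZJJ^*Z^*$.

\subsection{Losses of Type I}
We have $q(D)\succ0$ and $cI+abD\succeq0$, so $S\succeq I$. Let $\hat f=f_{a+c,b+c}$. We claim that
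\begin{align}\label{eq:pyth}
L_f(E)=\Tr f(D)+L_{\hat f}\big(\hat Z(I-P_{S^{-1/2}\mathcal K})\big).
\end{align}

Put $T=Z^*q(D)^{-1}Z$. For $s\in\{a,b\}$, substitution gives
$$S-(s+c)T=I-sZ^*(I-sD)^{-1}Z.$$
The map $\hat J=S^{1/2}J(J^*SJ)^{-1/2}$ is an isometry onto $S^{1/2}\mathcal N=\mathcal W\ominus S^{-1/2}\mathcal K$. So the last term of \eqref{eq:pyth} is $\Tr\hat f(\Theta)$, where $\Theta=\hat J^*\hat Z^*\hat Z\hat J$. Moreover,
$$I-sJ^*Z^*(I-sD)^{-1}ZJ=(J^*SJ)^{1/2}\big(I-(s+c)\Theta\big)(J^*SJ)^{1/2}.$$
If $a>0$, this shows that $I-aEE^*\succ0$ if and only if $I-(a+c)\Theta\succ0$. Hence the two sides of \eqref{eq:pyth} are finite together, and we assume that they are. Taking Fredholm determinants,
$$\det(I-sEE^*)=\det(I-sD)\,\det(J^*SJ)\,\det\big(I-(s+c)\Theta\big).$$
Divide the identity for $s=b$ by the one for $s=a$, and use
$$e^{(a-b)f_{a,b}(x)}=\frac{1-bx}{1-ax}.$$
We find that $a-b$ times the difference of the two sides of \eqref{eq:pyth} lies in $2\pi\mathrm i\mathbb Z$. This proves \eqref{eq:pyth} for real $a\ne b$. For non-real $a$, replace $Z$ by $tZ$: the difference is continuous in $t\in[0,1]$, takes discrete values, and vanishes at $t=0$. The case $a=b$ follows by letting $b\uparrow a$.

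By the min-max principle, the $i$-th singular value of $\hat Z(I-P_{S^{-1/2}\mathcal K})$ is at least $\sigma_{i+k}^{\hat Z}$, with equality for all $i$ when $\mathcal K=\ran P_k$. With Lemma \ref{lem:sub}, this proves the theorem when $X$ has closed range. In general, approximate $\ran P_k$ by subspaces of $\ran X^*$, which is dense in $\mathcal W$. If the value is finite, the losses converge to it by dominated convergence, because $\sigma_i^E\le\sigma_i^Y$ and $f(x)=O(x)$ on compact subsets of $[0,r_f)$. $\square$

\subsection{Losses of Type II}
First, there is a subspace of codimension at most $\nu$ on which $R_0$ and $R_1$ are both nonnegative. This is Karow's max-min principle \cite{Karow}; we include a constructive proof.

Suppose that $R_0,R_1$ are invertible and that $R_0^{-1}R_1$ has simple eigenvalues. Its real eigenlines, and the real planes of its pairs of non-real eigenvalues, are mutually orthogonal for both forms. On such a plane, suitably identified with $\mathbb C$, the forms are $\operatorname{Re}z^2$ and $\operatorname{Re}\lambda z^2$ with $\lambda\notin\mathbb R$. So each $R_\theta$ has one negative square there, and some vector is positive for both forms.

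On an eigenline, $R_\theta$ is an affine function of $\theta$. Order the functions that vanish in $(0,1)$ by their zeros. Write ``('' for an increasing one and ``)'' for a decreasing one, and match the parentheses. For a matched pair, the positive combination with zero slope is a positive constant. So the two lines span a vector that is positive for both forms. Choose $\theta$ just after the last unmatched ``)'', or $\theta=0$ if there is none. At this $\theta$, all unmatched functions are negative, and so is exactly one function of each matched pair. The vectors found, together with the lines that are positive on all of $[0,1]$, therefore span a suitable subspace of codimension $\nu_\theta$.

A general pair is a limit of such pairs $R_j'\succeq R_j$, for which $\nu'\le\nu$. We take a limit of the subspaces.

Second, the two Schur complements of $\left(\begin{smallmatrix}t_jI-D&ZJ\\J^*Z^*&I\end{smallmatrix}\right)$ give
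$$n_-(t_jI-EE^*)=n_-(t_jI-D)+n_-(J^*R_jJ).$$
So $L_f(E)=\Tr f(D)+w_0i_0+w_1i_1$ with $i_j=n_-(J^*R_jJ)$. These integers satisfy \eqref{eq:pairs}, because $\nu_\theta-k\le n_-(J^*R_\theta J)\le i_0+i_1$.

Third, let $(i_0,i_1)$ satisfy \eqref{eq:pairs}. We may assume that $k+i_j\le\dim\mathcal W$. Take a common nonnegative subspace of codimension $\bar\nu=\max(\nu,k+i_0,k+i_1)$. Maximal $R_j$-nonnegative subspaces have codimension $\nu_j$, so it extends to an $R_j$-nonnegative subspace $\mathcal N_j$ of codimension $k+i_j$. Then $\mathcal N_0+\mathcal N_1$ has codimension at least $2k+i_0+i_1-\bar\nu\ge k$. Any $\mathcal N\supset\mathcal N_0+\mathcal N_1$ of codimension $k$ has $n_-(J^*R_jJ)\le i_j$.

Finally, there are finitely many pairs of conditions $(\sigma^E_{n_j})^2\le t_j+\eta$, $j=0,1$. By compactness of the Grassmannian, such a pair is feasible for all $\eta>0$ if and only if it is feasible for $\eta=0$. This gives the last assertion. $\square$

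\section{Proof of Theorem \ref{th:3}}
We first build three hard problems on subspaces, which do not involve $f$. We then show that one of them can be encoded in \eqref{eq:prob1} whenever $f$ is of neither type.

By the PCP theorem \cite{ALMSS}, for some $\delta_0>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas (the \textit{yes case}) from formulas in which every assignment violates at least a fraction $\delta_0$ of the clauses (the \textit{no case}). A \textit{constant} is a number independent of the formula. All the matrices that we construct have spectral norm $O(1)$ and can be computed in polynomial time to any fixed accuracy in that norm. Only finitely many real constants are used, so rational approximations of them can be built into the reduction. The positive constant $\delta$ may decrease from one statement to the next.

\subsection{A Problem on Block-Diagonal Orthogonal Matrices}
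Partition the $n\times n$ matrices into $11\times11$ equal square blocks. Let $\mathcal D$ be the group of block-diagonal orthogonal matrices $V=\Dg(V_1,\dots,V_{11})$.

\begin{lemma}\label{lem:core}
One can construct a symmetric $C$ with zero diagonal blocks such that $\Gamma(V)=CV+V^TC$ has the following properties.
\begin{itemize}
\item Yes case: some diagonal $V\in\mathcal D$ with $\Tr V=0$ has $\|\Gamma(V)\|\le2$ and $\|\Gamma(V)\|_{\HS}^2=\frac{16}{33}n$.
\item No case: every $V\in\mathcal D$ has $\|\Gamma(V)\|_{\HS}^2\ge(\frac{16}{33}+\delta)n$ and $\Tr(\Gamma(V)-3I)_+\ge\delta n$.
\end{itemize}
\end{lemma}

We use property (T) of $SL_3(\mathbb Z)$ \cite{BHV} in the following form. There is $\kappa>0$ such that, in any orthogonal representation, a vector moved by at most $\eta$ by each of the six elementary matrices lies within $\eta/\kappa$ of its projection on the invariant vectors. Applying a spectral gap to a conjugation action is the usual construction of quantum expanders \cite{Harrow}.

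\begin{proof}
\textit{Triples.} Take as ground set the literals, an element $o$, and two new elements $z,z'$ per clause. Replace the clause $l_1\vee l_2\vee l_3$ by the six triples
$$(l_1,l_2,z),\quad(z',l_3,o),\quad(z,z',z'),\quad(l_i,\neg l_i,\neg l_i)\quad(i=1,2,3).$$
A $\pm1$ coloring \textit{splits} a triple if it is not constant on it. Read the color of $o$ as ``false''. In the yes case some coloring splits all triples. In the no case every coloring leaves at least a fraction $\delta_0/6$ unsplit. We use two disjoint copies of this system, colored oppositely in the yes case.

Let $\Omega$ be the set of positions in the triples. Let $J$ be the adjacency matrix of the graph on $\Omega$ that joins distinct positions of the same triple. Let $\Pi$ be a permutation matrix whose cycles are the sets of positions holding the same element. A coloring is then a vector $x\in\{\pm1\}^\Omega$ with $\Pi x=x$.

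\textit{Construction.} We shall fix a small constant $\eta$ and then a large constant $K$. Let $L$ be the least power of $4$ with $L\ge\max(|\Omega|,\eta^{-2})$, and choose a prime $p\in[\sqrt L,2\sqrt L]$. The projective plane over $\mathbb F_p$ has $d\in[L,7L]$ points, and $SL_3(\mathbb Z)$ acts 2-transitively on them. Each block is $\mathbb R^\Omega\otimes\mathbb R^d$, so $n=11|\Omega|d$.

Let $W_3=I$. Let $W_4,\dots,W_9$ be the actions of the six elementary matrices on the second factor. Let
$$W_{10}=\sum_{i=1}^dD_i\otimes e_ie_i^T,\qquad W_{11}=\sum_{i=1}^d\Pi^i\otimes e_ie_i^T.$$
Here $D_i$ is diagonal and carries the first $|\Omega|$ entries of row $i$ of the Sylvester-Hadamard matrix of order $L$, with $D_i=I$ for $i>L$. The nonzero blocks of $C$ above the diagonal are $C_{12}=J\otimes I$ and, for $j\ge3$, $C_{1j}=KI$ and $C_{2j}=KW_j$. Thus
\begin{gather*}
\Gamma_{12}=C_{12}V_2+V_1^TC_{12},\\
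\Gamma_{1j}=K(V_j+V_1^T),\qquad\Gamma_{2j}=K(W_jV_j+V_2^TW_j).
\end{gather*}

\textit{Yes case.} For a coloring $x$, put $V_1=V_2=\Dg(x)\otimes I$ and $V_j=-V_1$ for $j\ge3$. Then $\Gamma_{1j}=\Gamma_{2j}=0$, and $\Gamma_{12}$ is a direct sum of $n/33$ matrices of order three. Their singular values are $(2,2,0)$ for a split triple and $(4,2,2)$ otherwise. The claim follows.

\textit{No case.} Suppose first that some $\Gamma_{1j}$ or $\Gamma_{2j}$ with $j\ge3$ has Hilbert-Schmidt norm at least $K\eta\sqrt n$. Since $\Tr\Gamma=0$ and $\|\Gamma\|=O(K)$, the quantity $\Tr\Gamma_+\ge\|\Gamma\|_{\HS}^2/(2\|\Gamma\|)$ is at least an absolute constant times $K\eta^2n$. Both bounds then hold for large $K$.

Otherwise, write $\approx$ for equality up to $O(\eta\sqrt n)$ in Hilbert-Schmidt norm, with absolute implied constants. We have $W_jV_1^T\approx V_2^TW_j$ for all $j\ge3$. So $V_1\approx V_2$ and $W_jV_1\approx V_1W_j$. By property (T) and 2-transitivity,
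$$V_1\approx T\otimes I+T'\otimes\mathbf 1\mathbf 1^T/d.$$
The right side is an average of orthogonal matrices, so $\|T\|\le1$ and $\|T+T'\|\le1$. Its second term thus has Hilbert-Schmidt norm at most $2\sqrt{|\Omega|}\le2\eta\sqrt n$, and $V_1\approx T\otimes I$.

Let $y$ be the diagonal of $T$, and let $\bar y$ be its average over each cycle of $\Pi$. The Hadamard columns are orthogonal, and $\{1,\dots,d\}$ contains at least $d/(2\ell)$ full periods of a cycle of length $\ell$. Hence
\begin{align*}
\|[W_{10},T\otimes I]\|_{\HS}^2&=2L\,\|T-\Dg(y)\|_{\HS}^2,\\
\|[W_{11},\Dg(y)\otimes I]\|_{\HS}^2&=\sum_{i=1}^d|\Pi^iy-y|^2\ge d\,|y-\bar y|^2.
\end{align*}
It follows that $V_1\approx\Dg(\bar y)\otimes I$. The columns of $V_1$ are unit vectors, so $V_1\approx V_2\approx\Dg(x)\otimes I$ for the coloring $x=\operatorname{sign}\bar y$, where $\operatorname{sign}0=1$.

Therefore $\Gamma_{12}$ is, up to $\approx$, the direct sum described above, with at least a fraction $\delta_0/6$ of unsplit triples. Both quantities to be bounded can only decrease when $\Gamma$ is compressed to the first two blocks. There, the approximation changes them by $O(\eta n)$. A small $\eta$ gives the claim.
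\end{proof}

\subsection{Removing the Block Constraint}
We enforce the block structure by a penalty and recover $\Gamma$ at second order, in the manner of the perturbation gadgets of \cite{KKR}. A related encoding of signs in an orthogonal matrix appears in \cite{CX}. Let
$$A=\Dg(I,2I,\dots,11I),\qquad\Delta(V)=A-V^TAV=V^T(VA-AV).$$
For orthogonal $V$, the part of $V$ outside the diagonal blocks has norm at most $\|\Delta(V)\|_{\HS}$. Replacing the diagonal blocks by their polar factors gives
\begin{align}\label{eq:round}
\operatorname{dist}_{\HS}(V,\mathcal D)\le2\|\Delta(V)\|_{\HS}.
\end{align}

\begin{lemma}\label{lem:energy}
One can construct a symmetric $F$ with $\Tr F=0$ and a number $e=O(n)$ such that $\mathcal E(V)=\|\Delta(V)\|_{\HS}^2+\Tr(FV)-e$ has the following properties. In the yes case, $\mathcal E(V)\le0$ for some symmetric orthogonal $V$ of trace zero. In the no case, $\mathcal E(V)\ge\delta n$ for all orthogonal $V$.
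\end{lemma}

\begin{proof}
Let $B$ be the skew-symmetric matrix that equals $C$ above the diagonal, and let $\Sigma(V)=V^TB-BV$. For $V\in\mathcal D$, the parallelogram law in each block gives $\|\Sigma\|_{\HS}^2+\|\Gamma\|_{\HS}^2=4\|C\|_{\HS}^2$. With $\delta$ from Lemma \ref{lem:core} and a small constant $\eps$, put
$$F=4\eps(AB-BA),\qquad e=\eps^2\big((\tfrac{16}{33}+\tfrac\delta2)n-4\|C\|_{\HS}^2\big).$$
For every orthogonal $V$ we have $\Tr(\Delta\Sigma)=2\Tr((BA-AB)V)$, so
$$\mathcal E=\|\Delta-\eps\Sigma\|_{\HS}^2-\eps^2\|\Sigma\|_{\HS}^2-e.$$

In the no case, suppose that $\mathcal E(V)\le\eps^2n$. Then $\|\Delta\|_{\HS}=O(\eps\sqrt n)$. By \eqref{eq:round} and Lemma \ref{lem:core}, $\mathcal E(V)\ge\eps^2\delta n/2-O(\eps^3n)$.

In the yes case, let $V_0=\Dg(x)$ be given by Lemma \ref{lem:core}. Define $T$, with zero diagonal blocks, by
$$T_{uv}=\frac{(x_u-x_v)B_{uv}}{2(A_{uu}-A_{vv})}.$$
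It is skew-symmetric, and $\|T\|=O(1)$ block by block. For $V=\exp(\eps T)V_0\exp(-\eps T)$, the coefficient of $\eps$ in $\Delta(V)_{uv}$ is
$$T_{uv}(x_ux_v-1)(A_{vv}-A_{uu})=(x_u-x_v)B_{uv}=\Sigma(V_0)_{uv}.$$
So $\|\Delta(V)-\eps\Sigma(V)\|=O(\eps^2)$, and $\mathcal E(V)=-\eps^2\delta n/2+O(\eps^3n)$. It remains to fix $\eps$ small enough.
\end{proof}

\subsection{Three Problems on Subspaces}
In the rest of this section, $U$ ranges over the $2k\times k$ matrices with $U^TU=I$, and $H^U=U^THU$.

\begin{lemma}\label{lem:three}
For each item below, one can construct symmetric matrices of order $2k$ with the stated properties.
\begin{itemize}
\item[(A)] Yes case: $\Tr G^U-\|H^U\|_{\HS}^2\le0$ for some $U$. No case: this quantity is at least $\delta k$ for all $U$.
\item[(B)] Yes case: $H^U=0$ and $\Tr G^U\le0$ for some $U$. No case: $\Tr G^U+\|H^U\|_{\HS}^2\ge\delta k$ for all $U$.
\item[(C)] Yes case: $H_1^U,H_2^U,H_3^U\preceq-I$ for some $U$. No case: for every $U$, some $H_j^U$ has at least $\delta k$ eigenvalues larger than $\delta$.
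\end{itemize}
\end{lemma}

\begin{proof}
(A) Let $k=n/2$. The symmetric orthogonal matrices of trace zero are the matrices $V=2UU^T-I$. For them, $\|\Delta\|_{\HS}^2=8\Tr(A^2)^U-8\|A^U\|_{\HS}^2$. With $H=A$ and $G=A^2+F/4-\frac e{8k}I$, the objective equals $\mathcal E(V)/8$.

For the other two items, let $k=n$ and
$$\Phi_0=\Dg(I,-I),\qquad\Phi_1=\Dg(A,-A),\qquad U_V=\frac1{\sqrt2}\begin{pmatrix}I\\V\end{pmatrix}.$$
For orthogonal $V$, $\Phi_0^{U_V}=0$ and $\Phi_1^{U_V}=\Delta(V)/2$. The two square blocks of any $U$ have Gram matrices $(I\pm\Phi_0^U)/2$. Their polar decompositions show that, after a change of orthonormal basis in $\ran U$,
\begin{align}\label{eq:graph}
\|U-U_V\|_{\HS}\le\|\Phi_0^U\|_{\HS}\quad\text{for some orthogonal }V.
\end{align}

(B) Put
$$S=I+2\eta\Phi_1,\qquad T=-\frac2\eta\Phi_1+\begin{pmatrix}0&F\\F&0\end{pmatrix},\qquad\chi(U)=\Tr\big((S^U)^{-1}T^U\big).$$
Since $\Tr\Delta=0$, expanding $(I+\eta\Delta)^{-1}$ gives $\chi(U_V)=\mathcal E(V)+e+O(\eta n)$. Fix $\eta$ so that this error is at most $\delta n/8$ and $I/2\preceq S\preceq2I$. Then $\chi$ is $O(\sqrt n)$-Lipschitz for the Hilbert-Schmidt norm. Define
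$$G=S^{-1/2}TS^{-1/2}-\big(\tfrac en+\tfrac\delta8\big)I,\qquad H=KS^{-1/2}\Phi_0S^{-1/2}.$$
Every $k$-dimensional subspace has an orthonormal basis of the form $\tilde U=S^{1/2}U(S^U)^{-1/2}$. With $\rho=\|\Phi_0^U\|_{\HS}$, we have
$$\Tr G^{\tilde U}=\chi(U)-e-\delta n/8,\qquad K\rho/2\le\|H^{\tilde U}\|_{\HS}\le2K\rho.$$
The yes case follows by taking $U=U_V$. In the no case, \eqref{eq:graph} bounds the objective below by $3\delta n/4-O(\sqrt n)\rho+K^2\rho^2/4$. This is at least $\delta n/2$ for a large constant $K$.

(C) Let $\Phi_2=2\left(\begin{smallmatrix}0&C\\C&0\end{smallmatrix}\right)-3I$, so that $\Phi_2^{U_V}=\Gamma(V)-3I$. Put
$$H_1=\Phi_2+K\Phi_0,\qquad H_2=\Phi_2+K\Phi_1,\qquad H_3=\Phi_2-K(\Phi_0+\Phi_1),$$
with a new large constant $K$. The yes case follows from Lemma \ref{lem:core} with $U=U_V$.

In the no case, take $\delta$ from that lemma and suppose that $\Tr(H_j^U)_+\le\delta n/2$ for all $j$. The mean of the $H_j$ is $\Phi_2$, so $\Tr(\Phi_2^U)_+\le\delta n/2$ by convexity. Also $\sum_j\|H_j^U\|_1\le3\delta n-3\Tr\Phi_2^U=O(n)$, independently of $K$. Hence $\Phi_0^U$ and $\Phi_1^U$ have nuclear norms $O(n/K)$, and so Hilbert-Schmidt norms $O(\sqrt{n/K})$. By \eqref{eq:graph} and \eqref{eq:round}, $U$ is within $O(\sqrt{n/K})$ of some $U_V$ with $V\in\mathcal D$. Then $\Tr(\Gamma(V)-3I)_+\le\delta n/2+O(n/\sqrt K)$, which is impossible for large $K$.

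So $\Tr(H_j^U)_+>\delta n/2$ for some $j$. As $\|H_j\|=O(1)$, the claim follows with a smaller $\delta$.
\end{proof}

\subsection{Prescribing the Spectrum of the Residual}
Fix constants $m\ge2$ and $0<g_0<\dots<g_m$ with $g_{m-1}<r_f$. Let $Q(t)$ be a monic polynomial of degree $m$ whose coefficients are symmetric matrices of order $2k$ constructed from the formula. Assume that, for a constant $c>0$,
\begin{align}\label{eq:hyp}
(-1)^{m-l}Q(g_l)\succeq cI,\qquad 0\le l\le m.
\end{align}
Such polynomials are hyperbolic in the sense of \cite{Markus}. We show that they all arise from problem \eqref{eq:prob1}.

\begin{lemma}\label{lem:real}
The polynomial $\det Q^U$ has exactly $k$ roots in each interval $(g_{l-1},g_l)$. For $t\in[g_{l-1},g_l]$, exactly $n_-((-1)^{m-l}Q^U(t))$ of these exceed $t$.

Denote all $mk$ roots by $\lambda_i(U)$. Suppose that, for constants $\alpha'<\beta'$ and $0<\tau<g_0$, we have $\sum_if(\lambda_i(U)+\tau)\le\alpha'k$ for some $U$ in the yes case, and $\sum_if(\lambda_i(U)-\tau)\ge\beta'k$ for all $U$ in the no case. Then the conclusion of Theorem \ref{th:3} holds for $f$.
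\end{lemma}

\begin{proof}
Let $h(t)=\prod_{l=1}^{m-1}(t-g_l)$, and expand
$$\frac{Q(t)}{h(t)}=tI-R_0-\sum_{l=1}^{m-1}\frac{R_l}{t-g_l}.$$
By \eqref{eq:hyp}, $R_l=-Q(g_l)/h'(g_l)\succ0$ for $l\ge1$. Form the matrix of order $2mk$
$$\Xi=\begin{pmatrix}R_0&R_1^{1/2}&\cdots&R_{m-1}^{1/2}\\R_1^{1/2}&g_1I&&\\\vdots&&\ddots&\\R_{m-1}^{1/2}&&&g_{m-1}I\end{pmatrix}.$$
Let $\Xi_U$ be its compression to $\ran U\oplus\mathbb R^{2k(m-1)}$. The Schur complement of the lower blocks in $tI-\Xi_U$ is $Q^U(t)/h(t)$. So $\det(tI-\Xi_U)=h(t)^k\det Q^U(t)$ and, for $g_{l-1}<t<g_l$,
$$n_-(tI-\Xi_U)=2k(m-l)+n_-\big((-1)^{m-l}Q^U(t)\big).$$
The last term is $k$ near $g_{l-1}$ and $0$ near $g_l$. This proves the first part. The same count with $U=I$ gives $g_0I\prec\Xi\prec g_mI$.

Take $Y=\Xi^{1/2}$, and let $X$ be the projector onto the first block. The subspaces $\mathcal K$ of Lemma \ref{lem:sub} are the orthogonal complements of the subspaces $\ran U$ in that block. The nonzero squared singular values of $Y(I-P_{\mathcal K})$ are the $\lambda_i(U)$, together with $g_1,\dots,g_{m-1}$, each repeated $k$ times.

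Moving the $g_l$ slightly preserves \eqref{eq:hyp}, with a smaller $c$, and does not change the $\lambda_i(U)$. So we may assume that $f$ is continuous at $g_1,\dots,g_{m-1}$. Decrease $\tau$ until $\sum_{l=1}^{m-1}(f(g_l+\tau)-f(g_l-\tau))<(\beta'-\alpha')/2$. Rounding $Y$ to a small constant accuracy in spectral norm, and dividing it by $1+\delta$ for a small constant $\delta$, moves every squared singular value by at most $\tau$. A gap of $(\beta'-\alpha')k/2$ remains, and we choose rational thresholds inside it.
\end{proof}

\subsection{The Continuous Part of the Loss}
Let $\mu$ be the measure on $(0,r_f)$ with $\mu([x,y))=f(y)-f(x)$, and let $\mu_c$ be its non-atomic part. Fix $[x_0,x_1]\subset(0,r_f)$ with $\mu_c([x_0,x_1])>0$. Parametrize this interval by
$$t(\theta)=\frac{x_0+x_1}2+\frac{x_1-x_0}2\cos\theta,\qquad0\le\theta\le\pi,$$
and view $\mu,\mu_c$ as measures in $\theta$. For a real polynomial $u(\zeta)$ with $u(0)=0$, put
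$$\Lambda(u)=\frac1\pi\int_0^\pi\operatorname{Im}u(e^{\mathrm i\theta})\,d\mu_c(\theta).$$
Let $s_j=\Lambda(\zeta^j)$ for $j\ge1$, and $s_0=0$. Note that $s_1>0$. The next lemma is a case of Kronecker's argument on Hankel forms of finite rank. It is where type I appears.

\begin{lemma}\label{lem:hankel}
Either some $u$ has $\Lambda(u)=0$ and $\Lambda(u^2)=\pm2$, or $d\mu_c=dt/q(t)$ on $[x_0,x_1]$ for a polynomial $q$ of degree at most two.
\end{lemma}

\begin{proof}
If there is no such $u$, scaling and polarization give $\Lambda(uv)=0$ for all $u,v\in\ker\Lambda$. Take $u=\zeta^j-(s_j/s_1)\zeta$ and $v=\zeta^2-c_1\zeta$, where $c_1=s_2/s_1$. With $c_2=(s_3-c_1s_2)/s_1$, we get $s_{j+2}=c_1s_{j+1}+c_2s_j$ for $j\ge1$. This also holds for $j=0$. So $r(\zeta)\sum_js_j\zeta^j=s_1\zeta$ as formal series, where $r(\zeta)=1-c_1\zeta-c_2\zeta^2$.

The odd extension of $\mu_c$ has Fourier series $2\sum_js_j\sin j\theta$. Multiply it by the trigonometric polynomial $|r(e^{\mathrm i\theta})|^2$ and compare Fourier coefficients. This gives
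$$|r(e^{\mathrm i\theta})|^2\,d\mu_c(\theta)=2s_1(1+c_2)\sin\theta\,d\theta.$$
The right side is a multiple of $dt$. The factor $|r(e^{\mathrm i\theta})|^2$ is a nonzero polynomial of degree at most two in $t$. Since $\mu_c$ is nonzero and has no atoms, the claim follows.
\end{proof}

\begin{lemma}\label{lem:cont}
In the first alternative of Lemma \ref{lem:hankel}, the conclusion of Theorem \ref{th:3} holds for $f$.
\end{lemma}

\begin{proof}
We perturb a Chebyshev polynomial of high degree, whose many roots average out the irregularities of $f$. Take $H,G$ from Lemma \ref{lem:three}(A) if $\Lambda(u^2)=-2$, and from (B) if $\Lambda(u^2)=2$. For a small constant $\eps$ and $m>\deg u$, define
\begin{gather*}
N(\zeta)=\sum_{j\ge1}N_j\zeta^j=\eps u(\zeta)H-\frac{\eps^2}{s_1}\zeta G,\\
Q(t(\theta))=\kappa_m\Big(\cos(m\theta)I+\sum_j\cos((m-j)\theta)N_j\Big).
\end{gather*}
Then $Q$ is a polynomial of degree $m$ in $t$, and $\kappa_m>0$ is chosen to make it monic. Since $\sum_j\|N_j\|=O(\eps)$, \eqref{eq:hyp} holds with $g_l=t((m-l)\pi/m)$. The implied constants in this proof depend on neither $\eps$ nor $m$.

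\textit{Counting the roots.} Write $I+N^U(e^{\mathrm i\theta})=\mathsf a(\theta)+\mathrm i\mathsf b(\theta)$ with $\mathsf a,\mathsf b$ real symmetric. Let $\gamma_1(\theta)\ge\dots\ge\gamma_k(\theta)$ be the arctangents of the eigenvalues of $\mathsf a^{-1/2}\mathsf b\,\mathsf a^{-1/2}$. They do not depend on $m$. For small $\eps$, Weyl's inequality shows that they are 1-Lipschitz and bounded by $1$ in absolute value.

We have $Q^U(t(\theta))=\kappa_m(\mathsf a\cos m\theta+\mathsf b\sin m\theta)$. Let $\phi_m(\theta)\in[0,\pi)$ be $m\theta$ modulo $\pi$. By Lemma \ref{lem:real}, the number of roots exceeding $t(\theta)$ is
$$k\Big\lfloor\frac{m\theta}\pi\Big\rfloor+n_-(\mathsf a\cos\phi_m+\mathsf b\sin\phi_m)=k\Big\lfloor\frac{m\theta}\pi\Big\rfloor+\#\Big\{i:\phi_m>\frac\pi2+\gamma_i\Big\}.$$
Since $f(\lambda)=f(x_0)+\mu([x_0,\lambda))$, integration against $\mu$ gives
\begin{align}\label{eq:count}
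\sum_if(\lambda_i(U))=kb_m+\sum_{i=1}^k\mu\Big\{\theta:\phi_m(\theta)>\frac\pi2+\gamma_i(\theta)\Big\},
\end{align}
where $b_m$ depends on neither $U$ nor the formula.

\textit{Choosing the degree.} Take a finite set $\mathcal A$ of atoms of $\mu$ in $[0,\pi]$ such that the other atoms have total mass at most $\eps^3$. We claim that there are arbitrarily large $m$ such that
\begin{itemize}
\item[(i)] $\operatorname{dist}(m\theta,\pi\mathbb Z)\le1/4$ for all $\theta\in\mathcal A$;
\item[(ii)] $\big|\mu_c\{\phi_m>\frac\pi2+\gamma\}-\int(\frac12-\frac\gamma\pi)\,d\mu_c\big|\le\eps^3$ for all 1-Lipschitz $\gamma$ with $|\gamma|\le1$.
\end{itemize}
The integers satisfying (i) have positive lower density, by the pigeonhole principle in $(\mathbb R/\pi\mathbb Z)^{\mathcal A}$. For (ii) we use Wiener's argument. For integers $j$ and $l\ne0$, the averages over $m\le m_0$ of
$$\Big|\int e^{\mathrm i(j+2lm)\theta}d\mu_c\Big|^2=\iint e^{\mathrm i(j+2lm)(\theta-\theta')}\,d\mu_c(\theta)\,d\mu_c(\theta')$$
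tend to zero as $m_0\to\infty$, by dominated convergence and the absence of atoms. Hence all these integrals tend to zero along some sequence of integers $m$ satisfying (i). Along that sequence, the image of $\mu_c$ under $\theta\mapsto(\theta,\phi_m(\theta))$ converges weakly to the product of $\mu_c$ and the uniform law on $\mathbb R/\pi\mathbb Z$. So the left side of (ii) tends to zero for each continuous $\gamma$ with $|\gamma|<\pi/2$. The convergence is uniform on our class, because the class is covered by finitely many arbitrarily narrow brackets of continuous functions. This proves the claim. Fix such an $m$.

\textit{Expanding the loss.} By (i), the contribution of $\mathcal A$ to each term of the last sum in \eqref{eq:count} does not depend on $\gamma_i$. Moreover,
$$\sum_i\gamma_i=\Tr(\mathsf a^{-1}\mathsf b)+O(\eps^3k)=\operatorname{Im}\Tr\big(N^U-\tfrac12(N^U)^2\big)+O(\eps^3k).$$
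Using (ii) and $\Lambda(u)=0$, we obtain, for a constant $b_m'$,
$$\sum_if(\lambda_i(U))=kb_m'+\eps^2\Big(\Tr G^U+\tfrac12\Lambda(u^2)\|H^U\|_{\HS}^2\Big)+O(\eps^3k).$$

Finally, $Q$ is definite, with a constant margin, at $x_0$, at $x_1$ and on $t(\mathcal A)$. So the roots stay at a constant distance from these points. For a small constant $\tau$, shifting a root by $\pm\tau$ therefore changes $f$ by at most $2\eps^3$. For small $\eps$, the gap $\eps^2\delta k$ given by Lemma \ref{lem:three} dominates the errors, and Lemma \ref{lem:real} applies.
\end{proof}

\subsection{The Jumps of the Loss}
A \textit{jump} is a point $z$ with $f(z)<f(z^+)$. This includes $z=r_f$ when $r_f$ and $f(r_f)$ are finite.

\begin{lemma}\label{lem:jump}
The conclusion of Theorem \ref{th:3} holds if $f$ has at least three jumps. It also holds if $f$ has a jump and has a positive derivative at some point of $(0,r_f)$.
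\end{lemma}

\begin{proof}
For points $0<z_1<\dots<z_m\le r_f$, matrices $H_j$ and weights $0<\eps_j\le\eps$, let
$$Q(t)=\prod_{j=1}^m(t-z_j)\cdot\Big(I-\sum_{j=1}^m\frac{\eps_jH_j}{t-z_j}\Big).$$
Fix nodes with $g_{j-1}<z_j<g_j$. Then \eqref{eq:hyp} holds for small $\eps$. For bounded $y$, the matrix $(-1)^{m-j}Q^U(z_j+\eps_jy)$ is a positive multiple of $yI-H_j^U+O(\eps)$. By Lemma \ref{lem:real} and Weyl's inequality, the roots in $(g_{j-1},g_j)$ are
\begin{align}\label{eq:roots}
z_j+\eps_j(\xi+O(\eps)),\qquad\xi\text{ running over the eigenvalues of }H_j^U.
\end{align}
With $\tau=\eps\min_j\eps_j$, the shifted roots $\lambda_i\pm\tau$ have the same form. Let $w\in(0,1]$ be a lower bound for the sizes of the jumps used below.

\textit{Three jumps $z_1,z_2,z_3$.} Take the matrices of Lemma \ref{lem:three}(C) and $\eps_j=\eps$. In the yes case, the shifted roots near $z_j$ lie below $z_j$, so their total loss is at most $k\sum_jf(z_j)$. In the no case, at least $\delta k$ of them lie above their jump. The total is then at least $k\sum_jf(z_j-O(\eps))+w\delta k$. Left-continuity gives a gap for small $\eps$.

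\textit{A jump $z$ and a point $z'$ with $f'(z')>0$.} Take $H,G$ from Lemma \ref{lem:three}(B), a constant $K\ge\max(1,\|H\|)$, and $\eta=\delta/(12K^2)$. Attach to $z'$ the matrix $G-KH$ with weight $\eps$. Attach to $z$ the matrix $H-\eta I$ with a weight $\eps'\le\eps$. By left-continuity, we can take $\eps'$ so small that every shifted root near $z$ has loss at least $f(z)-\eps^2$. The shifted roots near $z'$ contribute
$$kf(z')+\eps f'(z')\big(\Tr G^U-K\Tr H^U\big)+o(\eps)k.$$
Let $b=f(z)+f(z')$. In the yes case $H^U=0$, so the shifted roots near $z$ lie below $z$. The total is at most $k(b+o(\eps))$.

In the no case, suppose first that $H^U$ has at least $\eta k$ eigenvalues above $2\eta$. By \eqref{eq:roots}, the total is then at least $k(b+w\eta-O(\eps))$. Otherwise $\Tr(H^U)_+\le3K\eta k$, so that
$$-K\Tr H^U=K\|H^U\|_1-2K\Tr(H^U)_+\ge\|H^U\|_{\HS}^2-\delta k/2.$$
The total is then at least $k(b+\eps f'(z')\delta/2-o(\eps))$. For small $\eps$, Lemma \ref{lem:real} applies.
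\end{proof}

\subsection{End of the Proof}
Suppose that Lemma \ref{lem:jump} does not apply, and that Lemma \ref{lem:cont} applies on no interval. If $\mu_c=0$, then $f$ is a pure jump function with at most two jumps, so it is of type II.

If $\mu_c\ne0$, apply Lemma \ref{lem:hankel} to intervals exhausting $(0,r_f)$. It gives $d\mu_c=dt/q$ for a single polynomial $q$ of degree at most two. Since $f$ is finite on $[0,r_f)$, $q$ is positive there. Thus $f'=1/q>0$ almost everywhere on $(0,r_f)$, and so $f$ has no jump. In particular, either $r_f=\infty$ or $f(r_f)=\infty$, and in the latter case $q(r_f)=0$. Hence $f$ is of type I. $\square$

\section{Proof of Theorem \ref{th:4}}
Put $r=p/2$ and $G=Y^TY$.

\subsection{Even Exponents}
We may assume that $k\le\dim\mathcal W$. By Lemma \ref{lem:sub}, we minimize $\Tr[((I-P)G)^r]$ over $P=X^TUU^TX$, where $U$ has $k$ columns and $U^TXX^TU=I$. The objective is $\Tr G^r$ plus a fixed polynomial in the entries of $U^TXG^jX^TU$, $1\le j\le r$. Add a squared slack variable, and sum the squares of the resulting equations. The question becomes whether a polynomial of fixed degree in a fixed number of rational quadratic forms has a real zero. Grigoriev and Pasechnik \cite{GP} decide this in time polynomial in the number of variables and the bit size.

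\subsection{Other Exponents}
Now $r\notin\mathbb Z$, and we reduce from the clique problem. Given a graph on $N$ vertices with clique number $\omega$, let $\mathcal P$ be the set of ordered adjacent pairs if $\sin\pi r>0$. If $\sin\pi r<0$, let it be the set of all other ordered pairs, including the pairs $(i,i)$. Put $\Psi(x)=\sum_{(i,j)\in\mathcal P}x_i^2x_j^2$ for unit vectors $x$. By the Motzkin-Straus theorem \cite{MS}, $\max\Psi=1-1/\omega$ in the first case and $\min\Psi=1/\omega$ in the second.

Fix an even $d>0$ with $dr\in\mathbb Z$, and let $m=|\mathcal P|+\lceil r\rceil$. Put
$$z_i=(2i)^d\ \ (1\le i\le m),\qquad g_l=(2l+1)^d\ \ (0\le l\le m),\qquad h(s)=\prod_i(s+z_i).$$
For bounded functions $\rho$ with $\rho(s)=O(s^{-\lceil r\rceil})$ at infinity, define
$$\mathcal I(\rho)=\frac{r\sin\pi r}\pi\int_0^\infty\rho(s)s^{r-1}\,ds.$$
For $0<r<1$ and $z,\lambda>0$, Euler's integral gives
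\begin{gather*}
\mathcal I\Big(\frac1{s+z}\Big)=rz^{r-1},\qquad\mathcal I\Big(\frac1{(s+z)^2}\Big)=r(1-r)z^{r-2},\\
\mathcal I\Big(\log\frac{s+\lambda}{s+z}\Big)=\lambda^r-z^r.
\end{gather*}
By analytic continuation in $r$, these rules may be applied termwise to any linear combination that has the required decay.

Consider the functions $\rho=v/h$, where $v$ is a rational polynomial of degree at most $|\mathcal P|$. On this space, the linear form $\mathcal I(\rho)$ and the bilinear form $\mathcal I(\rho\rho')$ take rational values, computable in polynomial time by partial fractions. The bilinear form is definite, with the sign of $\sin\pi r$. Gram-Schmidt orthogonalization and rational rescaling therefore give, in polynomial time, mutually orthogonal functions $\rho_{ij}$, $(i,j)\in\mathcal P$, with
$$\mathcal I(\rho_{ij})=0,\qquad|\mathcal I(\rho_{ij}^2)|=1+O(N^{-3}).$$
Define symmetric $N\times N$ matrices $R_l$ by
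$$\sum_{l=0}^m\frac{R_l}{s+g_l}=\frac{h(s)}{\prod_l(s+g_l)}\Big(I+\frac\eps2\sum_{(i,j)\in\mathcal P}\rho_{ij}(s)(e_ie_j^T+e_je_i^T)\Big).$$
Then $\sum_lR_l=I$. For $\eps=0$ the $R_l$ are positive multiples of $I$, because the $z_i$ and $g_l$ interlace. So we can choose a rational $\eps>0$ of polynomial bit size such that all $R_l\succ0$ and $\eps\sum|\rho_{ij}|\le N^{-3}$ on $[0,\infty)$.

Write $R_l=X_lX_l^T$ with $X_l$ rational and with polynomially many columns, say $n_l$. For this, take an $LDL^T$ factorization and write each pivot $u/v=uv/v^2$ as a sum of squares, using the binary expansion of $uv$. Let $Y=\bigoplus_l\sqrt{g_l}\,I_{n_l}$, and let $X$ be $[X_0,\dots,X_m]$ padded with zero rows.

The unit vectors of $\mathcal W$ are $y=[X_0,\dots,X_m]^Tx$ with $|x|=1$. The compression of $sI+G$ to $y^\perp$ has determinant
$$\det(sI+G)\,y^T(sI+G)^{-1}y=h(s)\big(1+\eps\rho_x(s)\big)\prod_l(s+g_l)^{n_l-1},$$
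where $\rho_x=\sum_{\mathcal P}x_ix_j\rho_{ij}$. Let $b$ be the integer $\sum_iz_i^r+\sum_l(n_l-1)g_l^r$. The logarithmic rule above and the expansion $\log(1+t)=t-\frac{t^2}2(1+O(t))$ give
\begin{align*}
\|Y(I-yy^T)\|_p^p&=b+\mathcal I\big(\log(1+\eps\rho_x)\big)\\
&=b-\operatorname{sign}(\sin\pi r)\,\frac{\eps^2}2\big(\Psi(x)+O(N^{-3})\big).
\end{align*}
Distinct values of $1/\omega$ differ by at least $N^{-2}$. By Lemma \ref{lem:sub}, for large $N$ a rational threshold on the rank-one optimum therefore decides whether $\omega$ reaches a given value. $\square$

\section{Conclusion}
Unless $\mathrm P=\mathrm{NP}$, a monotone spectral loss either has an explicit optimum or admits no polynomial-time approximation scheme. The first case consists of the losses of types I and II. It contains the Hilbert-Schmidt solution of \cite{HH}, the spectral norm, and a continuum of norms between them. At fixed rank, the even Schatten norms become tractable as well, while the other finite rational exponents are hard at rank one.

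The inapproximability factors obtained here are close to one, and we have not tried to optimize them. The rank-one reduction uses exponentially small gaps, so it does not exclude approximation schemes at fixed rank. We have not classified the unitarily invariant norms that are not of Orlicz form.

\end{document}
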